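\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The minimax risk of sparse linear regression\\ conditional on a Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a $k$-sparse vector in $\R^p$, $k=o(p)$, from $n$ observations with standard Gaussian design and noise variance $\sigma^2$. Put $\tau_n=2k\log(p/k)/n$. Guo, Ghosh, Weng and Maleki showed that the minimax risk is asymptotic to $\sigma^2\tau_n$ if $\tau_n\to0$ and the loss is averaged over the design. We let the signal depend on the realized design, and we let $\tau_n$ have any finite limit $\tau$. For $\tau\le1$ we prove that the minimax risk is asymptotic to $\sigma^2\max_{x>0}(e^{\tau_n+1-x}-1/x)$. For larger $\tau$ we give a variational formula. It is always an upper bound, and it is the exact limit when $k\to\infty$ and $k=p^{o(1)}$. This limit departs from the closed form at a point of $[1,2.42]$, and it grows like $\sigma^2e^{2\tau+1}/16$.
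\end{abstract}

\section{Sparse linear regression and its two minimax risks}

Suppose that we observe $X\in\R^{n\times p}$ and
\[
y=X\beta+z,\qquad z\sim\cN(0,\sigma^2I_n),\qquad \beta\in\Theta_k:=\{b\in\R^p:\|b\|_0\le k\}.
\]
The entries of $X$ are i.i.d.\ $\cN(0,1)$ and independent of $z$. With $\|\cdot\|$ the Euclidean norm, there are two minimax risks.
\begin{itemize}
\item Fixed design: $R_F(X,\Theta_k,\sigma):=\inf_{\hat\beta}\sup_{\beta\in\Theta_k}\E(\|\hat\beta-\beta\|^2\mid X)$.
\item Random design: $R_R(\Theta_k,\sigma):=\inf_{\hat\beta}\sup_{\beta\in\Theta_k}\E\|\hat\beta-\beta\|^2$.
\end{itemize}
In the first, the worst signal is chosen after $X$ has been drawn. Hence $R_R\le\E R_F$, and an upper bound on $R_F$ is the stronger guarantee: it says that a single matrix works for all signals. Throughout the paper,
\begin{equation}\label{regime}
k/p\to0,\qquad \tau_n:=\frac{2k\log(p/k)}{n}\to\tau\in[0,\infty).
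\end{equation}

\section{Earlier approximations of the minimax risk}

\subsection{Rates}
Under restricted eigenvalue conditions, $R_F$ has order $\sigma^2\tau_n$ \cite{RWY,CD,BLT}. Verzelen \cite{Ver} obtained the same order for $R_R$ and showed that the risks blow up exponentially for large $\tau_n$. The constants in these upper and lower bounds do not match.

\subsection{Sharp constants}
For orthogonal designs, $R_F\sim\sigma^2\tau_n$ \cite{DJHS}. Su and Cand\`es \cite{SC} proved an analogue in probability for Gaussian designs. The result closest to ours is the following.

\begin{theorem}[Guo, Ghosh, Weng and Maleki \cite{GGWM}]\label{old}
If \eqref{regime} holds with $\tau=0$, then $R_R(\Theta_k,\sigma)=(1+o(1))\sigma^2\tau_n$.
\end{theorem}

Refinements under a constraint on the signal strength appear in \cite{SNR}. The sharp constant of $R_F$ for non-orthogonal designs is described in \cite{GGWM} as an open problem.

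\subsection{Sample sizes of order $k\log(p/k)$}
Reeves, Xu and Zadik \cite{RXZ} considered a binary signal, independent of $X$, with $\|\beta\|^2=r\sigma^2$. For $k\le p^{1/2-\delta}$ and large $r$, they located the recovery threshold at $\log(1+r)\approx\tau_n$. When $\tau>0$, the matrix $X/\sqrt n$ contracts some sparse vectors by a constant factor; see \cite{BT} for bounds and \cite{DJPY} for exact limits with fixed $k$. A signal chosen after $X$ can exploit these vectors. A related distinction between oblivious and adaptive models is studied for $\ell_\infty$ recovery in \cite{CLTZ}. We know of no earlier evaluation of $R_F$ for any $\tau>0$.

\section{Main contribution}

Let
\begin{equation}\label{rho}
\rho(\tau):=\max_{x>0}\Big(e^{\tau+1-x}-\frac1x\Big).
\end{equation}
Equivalently, $\rho(\tau)=P(1+P)$, where $P\ge0$ solves $2\log(1+P)-P/(1+P)=\tau$ (Appendix~\ref{app:eval}). Thus $\rho(\tau)=\tau+\tau^2+O(\tau^3)$ near zero, and $\rho(1)\approx2.49$.

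For large $\tau$ we need a second function. Put $\psi(x)=x-1-\log x$. For a positive definite $m\times m$ matrix $\Gamma$, let $\Psi(\Gamma)=\tr\Gamma-m-\log\det\Gamma$, which is the sum of $\psi$ over the eigenvalues. Write $t(J)=\sum_{j\in J}t_j$, and let
\[
h(d,r,P):=\frac{d+P}{r}-1+\log\frac{r(1+P)}{P}.
\]

\begin{definition}
A \emph{configuration} consists of an integer $m\ge1$, a positive definite $\Gamma\in\R^{m\times m}$, vectors $t\in[0,\infty)^m$ and $b\in\R^m$, a number $P>0$, and a finitely supported probability measure $\nu$ on pairs $(a,r)\in\R^m\times(0,\infty)$. Put $d(a)=(a-b)^T\Gamma(a-b)$. The configuration is \emph{$\tau$-admissible} if
\begin{align}
\Psi(\Gamma_{JJ})&\le t(J)&&\text{for all }J\subseteq\{1,\dots,m\},\label{A1}\\
t(\supp a)+h(d(a),r,P)&\le\tau&&\text{for all atoms $(a,r)$ of $\nu$}.\label{A2}
\end{align}
Its \emph{value} is $\E_\nu(\|a-\E_\nu a\|^2+r)$. For $\tau>0$, let $\cR(\tau)$ be the supremum of the values of $\tau$-admissible configurations.
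\end{definition}

\begin{theorem}\label{main}
Assume \eqref{regime}, and write $R_n=R_F(X,\Theta_k,\sigma)/\sigma^2$.
\begin{itemize}
\item[(i)] If $0\le\tau\le1$, then $\E|R_n/\rho(\tau_n)-1|\to0$.
\item[(ii)] If $\tau>0$, $k\to\infty$ and $\log k=o(\log p)$, then $\E|R_n-\cR(\tau)|\to0$.
\item[(iii)] For every $\tau>0$, with no further condition on $k$,
\[
\rho(\tau)\le\liminf\E R_n\le\limsup\E R_n\le\cR(\tau).
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{eval}
The function $\cR$ is continuous on $(0,\infty)$ and equals $\rho$ on $(0,1]$. For $\tau\ge1$,
\[
\max\Big\{\rho(\tau),\,1+\frac{e^{2\tau+1}}{16}\Big\}\le\cR(\tau)\le\rho(\tau)+\frac{e^{2\tau+1}}{16}.
\]
In particular, $\cR(\tau)>\rho(\tau)$ for $\tau\ge2.42$, and $\cR(\tau)\sim e^{2\tau+1}/16$ as $\tau\to\infty$.
\end{theorem}

Part (i) of Theorem~\ref{main} covers all sample sizes $n\ge2k\log(p/k)$ and all $k=o(p)$, including bounded $k$. For $\tau=0$ our lower bound uses a prior independent of $X$, so we also recover Theorem~\ref{old}. That case is close to what is proved in \cite{GGWM}, where the Lasso is analyzed conditionally on $X$. The new content is the case $\tau>0$.

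The formulas have the following informal meaning. There are about $e^{n\tau/2}$ supports. For a fraction $e^{-n\psi(x)/2}$ of them, the design multiplies the energy $r$ of a flat signal by $x<1$. These signals form a cloud that cannot be decoded if $\log(1+xr)<\tau-\psi(x)$, and optimizing over $x$ gives \eqref{rho}. The choice $x=1$ gives the threshold of \cite{RXZ}. A configuration describes a mixture of clouds with centers $a$ and squared radii $r$. The centers are combinations of $m$ sparse unit vectors on which $X^TX/n$ has the form $\Gamma$. Each cloud is chosen to cancel the effect of its center on $y$, much as in symmetrization for arbitrarily varying channels \cite{CN}.

The proof must overcome two obstacles that do not arise when $\tau=0$.
\begin{itemize}
\item The design is not a near-isometry on sparse vectors, and its smallest sparse eigenvalue gives the wrong constant. We use penalized model selection in the manner of \cite{BM}, with an added term that rewards subspaces on which the design is atypical. After the selection, the omitted part of $\beta$ obeys the sharp constraint \eqref{A2}.
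\item The priors must depend on $X$, and different clouds must give nearly the same law of $y$ in total variation. We build them from sparse superposition codes \cite{JB}, and we adapt Hayashi's fractional moment bound for soft covering \cite{Hay} to overlapping codewords.
\end{itemize}

\section{Roadmap of the proof of Theorem \ref{main}}

By scaling, we take $\sigma=1$. We divide the model by $\sqrt n$, so that from now on
\[
y=A\beta+z,\qquad A=X/\sqrt n,\qquad z\sim\cN(0,I_n/n).
\]
Note that \eqref{regime} implies $k=o(n)$. We write $\R^T$ for the vectors supported on $T$, $v_T$ for the projection of $v$ onto $\R^T$, and $\Pi_H$ for the orthogonal projection onto $H$. ``With high probability'' means with probability tending to one. Finally, let $\hat\beta^M$ minimize $\|y-Ab\|$ over $b\in\Theta_k$, and let
\[
\lambda=\min\{\|Av\|^2:\|v\|=1,\ \|v\|_0\le2k\}.
\]

For $\tau>0$ we shall prove
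\begin{align}
\E(R_n-\cR(\tau))_+&\to0,\label{U}\\
\liminf\E R_n&\ge\rho(\tau),\label{L1}\\
\liminf\E R_n&\ge\cR(\tau)\quad\text{if $k\to\infty$ and $\log k=o(\log p)$}.\label{L2}
\end{align}
Since $|x|=2x_+-x$, these statements and Theorem~\ref{eval} give Theorem~\ref{main} for $\tau>0$. Section~\ref{sec:zero} treats $\tau=0$. Theorem~\ref{eval} is deterministic and is proved in Appendix~\ref{app:eval}.

\subsection{Proof of \eqref{U}}

For a subspace $V\subseteq\R^p$, let $\supp V$ be the union of the supports of its elements, and let $s(V)=|\supp V|$. Let $\cV_D$ be the set of subspaces with $\dim V\le D$ and $s(V)\le Dk$. If the columns of $U$ form an orthonormal basis of $V$ and $w\in\R^n$, define
\begin{align*}
F_w(V)&:=\Psi(U^TA^TAU)-\log\dist^2(w,AV)\\
&\phantom{:}=\|AU\|_F^2-\dim V-\log\det\big([AU,w]^T[AU,w]\big).
\end{align*}
For a unit vector $u\perp V$, the second expression gives
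\begin{equation}\label{chain}
F_w(V+\R u)-F_w(V)=\|Au\|^2-1-\log\dist^2(Au,AV+\R w)\ge\psi(\|Au\|^2)\ge0.
\end{equation}
In particular, $F_w$ is nondecreasing in $V$.

\begin{lemma}\label{design}
Fix $D$. There is a sequence $\delta_n\to0$ such that, with high probability,
\begin{equation}\label{event}
\big|\log\|z\|^2\big|\le\delta_n,\qquad F_z(V)\le\tau s(V)/k+\delta_n\quad\text{for all }V\in\cV_D.
\end{equation}
On this event, $\Psi(U^TA^TAU)\le\tau s(V)/k+2\delta_n$ for all $V\in\cV_D$.
\end{lemma}

\begin{proof}
The last claim follows from $\dist(z,AV)\le\|z\|$. Since $\|z\|\to1$ in probability and $z$ is independent of $A$, it suffices to bound $F_z$ for a fixed unit vector $z$.

For fixed $V$, \eqref{chain} shows that $F_z(V)$ is distributed as $\sum_{i\le\dim V}\{\chi^2_i/n+\psi(\chi^2_{n-i}/n)\}$, with independent chi-square variables. By Stirling's formula, the density of $\chi^2_{n-i}/n$ is $O(\sqrt n)\,x^{-1-i/2}e^{-n\psi(x)/2}$. Hence $\E e^{\theta nF_z(V)/2}\le e^{o(n)}$ for each fixed $\theta\in(0,1)$.

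Fix $\eta\in(0,1/2)$. For every set $T$ of size $s\le Dk$ and every $j\le D$, take an $\eta$-net, in Frobenius norm, of the orthonormal $j$-frames in $\R^T$. It needs at most $(1+2\sqrt D/\eta)^{D^2k}=e^{o(n)}$ elements. Also,
\[
\binom ps\le e^k(p/k)^s=e^{n\tau s/(2k)+o(n)}.
\]
Take $\theta$ close to one. Markov's inequality and a union bound show that, with high probability, $F_z\le\tau s/k+\eta$ at all net points.

As $\|z\|=1$, $F_z(V)$ is $\Psi$ of the Gram matrix of $[AU,z]$. At net points this matrix therefore has its eigenvalues in $[1/C,C]$, with $C$ depending only on $\tau$ and $D$. The case $j=1$ then bounds the operator norm of $A$ on each $\R^T$ by $2\sqrt C$. Moving $U$ by $\eta$ thus changes the Gram matrix by $O(\eta)$, and for small $\eta$ it changes $F_z$ by $O(\eta)$. Let $\eta$ tend to zero slowly.
\end{proof}

Fix $\eps\in(0,1)$. We first duplicate the observation, a standard device \cite{Nem}. If $w\sim\cN(0,I_n/n)$ is drawn independently, then $y+\sqrt\eps\,w$ and $y-w/\sqrt\eps$ have independent noises. Divide both by $\sqrt{1+\eps}$. Since $\Theta_k$ is a cone, at the cost of a factor $1+\eps$ in the risk we may assume that we observe
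\[
y=A\beta+z,\qquad y'=A\beta+z',\qquad z'\sim\cN(0,I_n/(\eps n))\text{ independent of }(A,z).
\]
The randomization can be removed at the end by Jensen's inequality.

Let $L=\lceil1/\eps\rceil$, and fix an integer $D\ge\max\{L2^L,\,2\tau/\eps+5\}$. The estimator is built in three steps.
\begin{enumerate}
\item Let $\hat V$ maximize
\begin{equation}\label{crit}
F_y(V)-(\tau+\eps)s(V)/k-\eps\dim V
\end{equation}
over $\cV_D$. A maximizer exists almost surely, by compactness and upper semicontinuity. Put $T=\supp\hat V$ and $H=A\R^T+\R y$.
\item Put $\hat\zeta=\Pi_H(y-y')$, $\ \mu=y-\hat\zeta/\|\hat\zeta\|^2$ and $P=\|\hat\zeta\|^{-2}-1+\eps$. Let $\cF$ be the set of $(c,r)\in(\R^T\cap\Theta_k)\times(0,\infty)$ such that
\[
\tau\|c\|_0/k+h(\|Ac-\mu\|^2,r,P)\le\tau+6\eps.
\]
\item Let $\tilde\beta$ attain
\begin{equation}\label{radius}
\min_{x\in\R^T}\max_{(c,r)\in\cF}\big(\|c-x\|^2+r\big).
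\end{equation}
If $P\le0$ or $\cF$ is empty, set $\tilde\beta=0$.
\end{enumerate}

Let $\cE$ be the event \eqref{event} with $D+1$ in place of $D$, where $\delta_n$ is enlarged so that $k/n=o(\delta_n^2)$. This event does not depend on $\beta$. Put
\[
\cE_\beta=\cE\cap\{\|\Pi_{A\R^{\supp\beta}}z\|\le\delta_n\}\cap\{\|\Pi_Hz'\|\le\delta_n\}.
\]
Both projections have rank $O(k)$, and $H$ is independent of $z'$. By Markov's inequality, $\PP(\cE_\beta^c\mid A)\le\PP(\cE^c\mid A)+o(1)$, uniformly in $A$ and $\beta$.

\begin{proposition}\label{feasible}
For all large $n$ and all $\beta\in\Theta_k$, on $\cE_\beta$ we have $P>0$ and $(\beta_T,\|\beta_{T^c}\|^2+\eps)\in\cF$.
\end{proposition}

\begin{proposition}\label{small}
For all large $n$, on $\cE$, if $P>0$ and $\cF\ne\emptyset$, then \eqref{radius} is at most $\cR(\tau+7\eps)/(1-\eps)$.
\end{proposition}

Both are proved in Appendix~\ref{app:props}. Since $\tilde\beta\in\R^T$, they give, on $\cE_\beta$,
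\[
\|\tilde\beta-\beta\|^2=\|\tilde\beta-\beta_T\|^2+\|\beta_{T^c}\|^2\le\cR(\tau+7\eps)/(1-\eps).
\]

As in \cite{GGWM}, we use $\hat\beta^M$ to control the exceptional event. Project $\tilde\beta$ onto the ball of radius $4/\sqrt\lambda$ around $\hat\beta^M$. By Lemma~\ref{mle} in the appendix, this ball contains $\beta$ on $\cE$, so the projection does not increase the loss there. The new loss never exceeds $(4+2\|z\|)^2/\lambda$. The Cauchy--Schwarz inequality gives
\[
\frac{R_n}{1+\eps}\le\frac{\cR(\tau+7\eps)}{1-\eps}+\frac C\lambda\big(\PP(\cE^c\mid A)+o(1)\big)^{1/2}.
\]
The last term has expectation $o(1)$, because $\E\lambda^{-2}=O(1)$ by Lemma~\ref{mle}. Letting $\eps\to0$ and using the continuity of $\cR$ proves \eqref{U}.

\subsection{Proof of \eqref{L1} and \eqref{L2}}

Take $s=O(k)$ disjoint \emph{sections} of $M$ columns each, where $\log M\sim\log(p/k)$. A word $\omega\in\{1,\dots,M\}^s$ selects one column from each section. Under the null law $\QQ$, the matrix $A$ has its usual distribution and is independent of an auxiliary vector $Y$.

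Let $\Lambda>0$ be a probability density with respect to the null law of $s$ columns and $Y$. For $J\subseteq\{1,\dots,s\}$, let $\Lambda_J$ be the corresponding marginal density of $Y$ and the columns indexed by $J$. We assume $\Lambda_\emptyset=1$. Write $\Lambda(\omega)$ for $\Lambda$ evaluated at $Y$ and the columns selected by $\omega$.

The \emph{planted law} $\PP_*$ of $(A,Y,\omega)$ is $M^{-s}\Lambda(\omega)\,d\QQ$. Its $(A,Y)$-marginal has density $Z=M^{-s}\sum_\omega\Lambda(\omega)$. Given $(A,Y)$, let $\omega'$ be an independent copy of $\omega$, and let $\mathrm{ov}$ be the fraction of sections in which $\omega$ and $\omega'$ agree.

\begin{lemma}\label{plant}
Suppose that, for some fixed $\alpha,\delta\in(0,1)$,
\begin{equation}\label{renyi}
\E_\QQ\Lambda_J^{1+\alpha}\le M^{\alpha(1-\delta)|J|}\quad\text{for all }J.
\end{equation}
Then, for every $\eta>0$,
\[
\E_\QQ Z^{1+\alpha}\le(1+M^{-\alpha\delta})^s,\qquad \PP_*(\mathrm{ov}>\eta)\le(2M^{-\alpha\delta\eta})^{s/2}.
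\]
If also $\log k=o(\log p)$, then $\E_\QQ|Z-1|\to0$.
\end{lemma}

\begin{proof}
Let $Z_J$ be the contribution to $Z$ of the words that agree with $\omega$ exactly on $J$. Under $\PP_*$, condition on $\omega$, $Y$ and the selected columns. The other columns still have their null law, so the conditional mean of $Z_J$ is at most $M^{-|J|}\Lambda_J$. By Jensen's inequality,
\[
\E_*Z_J^\alpha\le M^{-\alpha|J|}\E_*\Lambda_J^\alpha=M^{-\alpha|J|}\E_\QQ\Lambda_J^{1+\alpha}\le M^{-\alpha\delta|J|}.
\]
The first bound follows from $\E_\QQ Z^{1+\alpha}=\E_*Z^\alpha\le\sum_J\E_*Z_J^\alpha$. With $Z'=\sum_{|J|>\eta s}Z_J$, we have
\[
\PP_*(\mathrm{ov}>\eta)=\E_*\frac{Z'}Z\le\E_*\Big(\frac{Z'}Z\Big)^{\alpha/2}\le\big(\E_*Z'^{\alpha}\cdot\E_*Z^{-\alpha}\big)^{1/2}.
\]
Since $\E_*Z^{-\alpha}=\E_\QQ Z^{1-\alpha}\le1$, the second bound follows.

If $\log k=o(\log p)$, then $sM^{-\alpha\delta}\to0$. The nonnegative variable $Z^{1+\alpha}-1-(1+\alpha)(Z-1)$ then has mean $o(1)$. So $Z\to1$ in probability, and also in $L^1$ because $\E_\QQ Z=1$.
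\end{proof}

We use two densities.
\begin{itemize}
\item \emph{Cloud.} Fix $r,P>0$ and $d\ge0$, and let $\theta\in\R^n$ satisfy $\|\theta\|^2\le d$. Let $u_\omega$ equal $\sqrt{r/s}$ on the selected coordinates and zero elsewhere. Under $\QQ$, let $Y\sim\cN(\theta,(1+P)I_n/n)$. Take for $\Lambda$ the function of $(Au_\omega,Y)$ that changes their joint law to
\[
Au_\omega\sim\cN(\theta,PI_n/n),\qquad Y\mid Au_\omega\sim\cN(Au_\omega,I_n/n).
\]
\item \emph{Centers.} Fix $(\Gamma,t)$ satisfying \eqref{A1}, and divide the sections into blocks of sizes $s_1,\dots,s_m$. Let $v_j$ equal $s_j^{-1/2}$ on the selected coordinates of block $j$ and zero elsewhere. There is no $Y$. Take for $\Lambda$ the function of $[Av_1,\dots,Av_m]$ that makes the rows of this matrix i.i.d.\ $\cN(0,\Gamma/n)$.
\end{itemize}

\begin{proposition}\label{tilts}
Condition \eqref{renyi} holds for all large $n$ in each of the following cases: for the cloud, uniformly in $\theta$, if $h(d,r,P)<\lim\tau s/k$; for the centers, if $t_j<\lim\tau s_j/k$ for every $j$.
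\end{proposition}

The proof is in Appendix~\ref{app:props}.

\paragraph{One cloud.}
Fix $0<r<\rho(\tau)$, and let $P(1+P)=r$. Then $P<r$, and $h(0,r,P)<\tau$ by Appendix~\ref{app:eval}. Use the cloud with $\theta=0$, $s=k$ and $M=\lfloor p/k\rfloor$. Given $A$, our prior draws $\omega$ from $\PP_*(\cdot\mid A)$ and sets $\beta=u_\omega$. The resulting law of $(A,y,\omega,\omega')$ has density $1/Z_0$ with respect to the planted law, where
\[
Z_0=\E_\QQ(Z\mid A)=(r/P)^{n/2}e^{-G(X)},\qquad G(X)=-\log\Big(M^{-k}\sum_\omega e^{-\gamma\|Xu_\omega\|^2}\Big),
\]
and $\gamma=(1/P-1/r)/2>0$.

We bound $Z_0$ from below by combining a moment bound with concentration, as in \cite{Fri}. We have $\E_\QQ Z_0=1$ and $\E_\QQ Z_0^{1+\alpha}\le2^k$, so H\"older's inequality gives $\QQ(Z_0\ge1/2)\ge e^{-o(n)}$. Let $\langle\cdot\rangle$ denote the average under the prior. The difference $G-\gamma\langle\|Xu_\omega\|^2\rangle$ is the relative entropy of the prior with respect to the uniform law, so it is nonnegative. Therefore
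\[
\|\nabla G\|_F^2=\|2\gamma\langle Xu_\omega u_\omega^T\rangle\|_F^2\le4\gamma^2r\langle\|Xu_\omega\|^2\rangle\le4\gamma rG,
\]
and $\sqrt G$ is $\sqrt{\gamma r}$-Lipschitz. Gaussian concentration first gives
\[
\E_\QQ\sqrt G\le\Big(\frac n2\log\frac rP\Big)^{1/2}+o(\sqrt n),
\]
and then gives $Z_0\ge e^{-o(n)}$ with high probability under $\QQ$.

By Lemma~\ref{plant}, $\PP_*(\mathrm{ov}>\eta)$ is exponentially small in $n$. Hence $\mathrm{ov}\to0$ in probability under the true law as well. The mean Bayes risk is $\frac12\E\|u_\omega-u_{\omega'}\|^2=r(1-\E\,\mathrm{ov})\to r$. This proves \eqref{L1}.

\paragraph{Several clouds.}
Assume that $k\to\infty$ and $\log k=o(\log p)$. Take $\tau'<\tau$ and a $\tau'$-admissible configuration, with atoms $(a_i,r_i)$ of masses $\nu_i$. Fix $0<\eta<(\tau-\tau')/m$. Give center block $j$ a total of $s_j=\lfloor k(t_j+\eta)/\tau\rfloor$ sections. Give atom $i$ its own $s_i'=k-\sum_{j\in\supp a_i}s_j$ further sections. There are $O(k)$ sections in all, so we can choose $M$ with $\log M\sim\log(p/k)$. By \eqref{A2},
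\[
h(d(a_i),r_i,P)<\lim\tau s_i'/k.
\]

Under the planted law for the centers, the Gram matrix of $Av_1,\dots,Av_m$ tends to $\Gamma$ in probability. By Lemma~\ref{plant}, the planted and null laws of $A$ are at total variation distance $o(1)$. So, with high probability under the null law, some word has Gram matrix $\Gamma+o(1)$. Condition on the center sections, fix such a word, and put
\[
c_i=\sum_ja_{ij}v_j,\qquad \mu=A\sum_jb_jv_j,\qquad \theta_i=\mu-Ac_i.
\]
Then $\|\theta_i\|^2=d(a_i)+o(1)$. Let $\PP_i$ be the planted law of the cloud with parameters $(r_i,P,\theta_i)$ on the sections of atom $i$. Proposition~\ref{tilts} applies to it, with $d$ slightly larger than $d(a_i)$.

Given $A$, our prior draws $i$ with probability $\nu_i$, draws $\omega$ from $\PP_i(\cdot\mid A)$, and sets $\beta=c_i+u_\omega\in\Theta_k$. Given $i$, the true law of $(A,y-Ac_i,\omega)$ differs from $\PP_i$ only in the marginal of $A$. The two laws are therefore $o(1)$ apart in total variation. Moreover, the law of $(A,y)$ is within $o(1)$ of the law $\QQ_0$ under which $y\sim\cN(\mu,(1+P)I_n/n)$ is independent of the remaining columns. The law $\QQ_0$ does not depend on $i$.

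The Bayes estimator $\hat\beta$ is bounded by a constant, because $\beta$ is. By Lemma~\ref{plant},
\[
\E_i\|\E_i(u_\omega\mid A,y)\|^2=r_i\,\E_i\mathrm{ov}\to0.
\]
The cross term in $\E_i\|\hat\beta-c_i-u_\omega\|^2$ thus vanishes in the limit, and the mean Bayes risk equals
\[
\sum_i\nu_i\big(\E_{\QQ_0}\|\hat\beta-c_i\|^2+r_i\big)+o(1).
\]
Since the $v_j$ are orthonormal, this is at least the value of the configuration minus $o(1)$. Taking the supremum and letting $\tau'\uparrow\tau$ proves \eqref{L2}.

\subsection{The case $\tau=0$}\label{sec:zero}

Here $\rho(\tau_n)\sim\tau_n$. By the restricted isometry property of Gaussian matrices \cite[Chapter 9]{FR}, there is $\delta_n\to0$ such that, with high probability, $\|A_S^TA_S-I\|_{\rm op}\le\delta_n$ for all column submatrices with $|S|\le3k$. When this fails we use $\hat\beta^M$. By Lemma~\ref{mle}, such designs contribute $o(\tau_n)$ to $\E R_n$.

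Otherwise, put
\[
w=\hat\beta^M+A^T(y-A\hat\beta^M)=\beta+A^Tz+\xi,\qquad \xi=(I-A^TA)(\hat\beta^M-\beta).
\]
Then $\|\xi_S\|\le\delta_n\|\hat\beta^M-\beta\|$ whenever $|S|\le k$. Let $\eta$ denote soft thresholding at level $\sqrt{(1+\delta_n)\tau_n/k}$. Let $\hat S$ index the $k$ largest entries of $|w|$, and set $\hat\beta=\eta(w)_{\hat S}$. For $S\supseteq\supp\beta$ with $|S|=k$, we have $\|\eta(w)_{S\setminus\hat S}\|\le\|\eta(w)_{\hat S\setminus S}\|$. Hence
\begin{align*}
\|\hat\beta-\beta\|&\le\|(\eta(w)-\beta)_S\|+2\|\eta(w)_{\hat S\setminus S}\|\\
&\le\sqrt{(1+\delta_n)\tau_n}+\|(A^Tz)_S\|+2\|\eta(A^Tz)\|+3\delta_n\|\hat\beta^M-\beta\|.
\end{align*}
Given $A$, the entries of $A^Tz$ are centered normal with variance at most $(1+\delta_n)/n$. A standard normal $N$ satisfies $\E(|N|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$. So the second and third terms have mean square $O(k/n)=o(\tau_n)$. The fourth has mean square $o(\tau_n)$ by Lemma~\ref{mle}. Thus $\E(R_n/\tau_n-1)_+\to0$.

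For the lower bound, fix $\eps\in(0,1)$ and take $k$ sections of size $M=\lfloor p/k\rfloor$. In each, put one spike of height $a$ at an independent uniform position, with $na^2=2(1-\eps)\log M$. Revealing the other sections reduces the problem in one section to $y=aA_j+z$. Position $i$ has log-likelihood
\[
n\big(a\langle A_i,y\rangle-a^2\|A_i\|^2/2\big).
\]
For $i=j$ this is $(1-\eps+o_\PP(1))\log M$. The other columns are independent of $y$, and their norms and $\|y\|$ are uniformly $1+o_\PP(1)$. So the maximum over $i\ne j$ is $(2\sqrt{1-\eps}-(1-\eps)+o_\PP(1))\log M$, which has a strictly larger coefficient. The posterior mass of the true position therefore tends to zero. The total Bayes risk is at least $(1-o(1))ka^2=(1-\eps-o(1))\tau_n$. This bounds both $\E R_n$ and $R_R(\Theta_k,1)$ from below, and completes the proof of Theorem~\ref{main}.

\section{Conclusion}

We have found the fixed-design minimax risk of a typical Gaussian matrix for all $k=o(p)$ when $n\ge2k\log(p/k)$. We have also found it for every finite $\tau$ when $k\to\infty$ and $k=p^{o(1)}$. For $\tau>1$ and other sparsity levels we have only the bounds of Theorem~\ref{main}(iii). We do not know the exact point at which $\cR$ leaves $\rho$, nor whether two atoms always suffice in the definition of $\cR$. The estimator uses $k$ and $\sigma$ and requires an exhaustive search.

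\appendix
\begin{center}{\Large\bf Proofs of the technical results}\end{center}

\section{Preliminaries}

\begin{lemma}\label{mle}
Under \eqref{regime}, $\E\lambda^{-2}=O(1)$. Moreover, $\|\hat\beta^M-\beta\|\le2z_*/\sqrt\lambda$, where $z_*=\max_{|S|=2k}\|\Pi_{A\R^S}z\|$ satisfies $z_*\le\|z\|$ and $\E(z_*^2\mid A)\le C\tau_n$.
\end{lemma}

\begin{proof}
Let $B$ be an $n\times s$ standard Gaussian matrix with $2\le s\le n-4$. Proposition 10.4 of \cite{HMT} states that
\[
\PP\Big(\sigma_{\min}(B)\le\frac{n-s+1}{e\sqrt n\,x}\Big)\le x^{-(n-s+1)}\qquad(x\ge1).
\]
For large $n$, a union bound gives $\PP(\lambda\le(2ex)^{-2})\le\binom p{2k}x^{-n/2}\le(C/x)^{n/2}$. This proves the first claim.

Next, $\|y-A\hat\beta^M\|\le\|z\|$ implies $\|A(\hat\beta^M-\beta)\|^2\le2\langle z,A(\hat\beta^M-\beta)\rangle$, so $\|A(\hat\beta^M-\beta)\|\le2z_*$. Finally, $\E(e^{nz_*^2/4}\mid A)\le\binom p{2k}2^k$, and Jensen's inequality gives the last claim.
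\end{proof}

Given a set function $f$ and an ordering of its ground set, the \emph{greedy vector} assigns to each element the increment of $f$ when that element is added to its predecessors.

\begin{lemma}[Edmonds; see {\cite[Chapter 44]{Sch}}]\label{greedy}
Let $f$ be a nondecreasing supermodular function on the subsets of a finite set, with $f(\emptyset)=0$. A vector $x$ satisfies $x(J)\ge f(J)$ for all $J$ if and only if it dominates, coordinatewise, a convex combination of greedy vectors of $f$.
\end{lemma}

\section{Proof of Propositions \ref{feasible}--\ref{tilts}}\label{app:props}

\subsection{Proof of Proposition \ref{feasible}}

All error terms below are uniform over $\beta\in\Theta_k$ and over $\cE_\beta$.

\emph{Step 1: the size of $\hat V$.} If $\beta\in V$, then $F_y(V)=F_z(V)$. So the criterion \eqref{crit} is at least $-\delta_n-\tau-2\eps$ at $V=\R\beta$. On the other hand,
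\[
F_y(\hat V)\le F_z(\hat V+\R\beta)\le\tau s(\hat V)/k+\tau+\delta_n.
\]
Comparing the two gives $\eps(s(\hat V)/k+\dim\hat V)\le2\tau+2\eps+2\delta_n$. For large $n$, therefore, $s(\hat V)/k+\dim\hat V\le D-2$.

\emph{Step 2: the omitted part of $\beta$.} Put
\[
c=\beta_T,\quad u=\beta_{T^c},\quad r_0=\|u\|^2,\quad N=\|Au\|^2,\quad W=\dist^2(Au,H)\le N.
\]
Suppose that $u\ne0$. Choose $v\in\R^T$ with $\Pi_HAu\in Av+\R y$, and let $V_1=\hat V+\R v$ and $V_2=V_1+\R u$. Then $u\perp V_1$, and $V_2\in\cV_D$ by Step 1. The space $AV_1+\R y$ lies in $H$ and contains $\Pi_HAu$, so its squared distance from $Au$ is $W$. By monotonicity of $F_y$ and optimality of $\hat V$,
\[
F_y(V_2)-F_y(V_1)\le F_y(V_2)-F_y(\hat V)\le(\tau+\eps)\|u\|_0/k+2\eps.
\]
Evaluating the left side with \eqref{chain}, we obtain
\begin{equation}\label{key}
\psi(N/r_0)+\log(N/W)\le\tau\|u\|_0/k+3\eps.
\end{equation}
In particular $N\le e^{\tau+3}W$. Adding $\eps$ to each of $N,W,r_0$ moves both ratios in \eqref{key} toward one, which preserves the inequality. With $r=r_0+\eps$, this yields
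\begin{equation}\label{key2}
\frac{N+\eps}{r}-1+\log\frac r{W+\eps}\le\tau\|u\|_0/k+3\eps.
\end{equation}
If $u=0$, then \eqref{key2} and $N\le e^{\tau+3}W$ hold trivially.

\emph{Step 3: identifying $N$ and $W$.} Let $\zeta=\Pi_Hz$, so that $\|\hat\zeta-\zeta\|\le\delta_n$. The vector $\xi=y-Ac=Au+z$ lies in $H$. Hence $W=\dist^2(z,H)=\|z\|^2-\|\zeta\|^2$, and $W$ and $N$ are $O(1)$. Since $Au\in A\R^{\supp\beta}$, we have $\langle Au,z\rangle=o(1)$. It follows that
\[
\|\xi\|^2=1+N+o(1),\qquad \langle\xi,\hat\zeta\rangle=\langle\xi,z\rangle+o(1)=1+o(1).
\]
So $\|\hat\zeta\|$ is bounded away from zero, and it is at most $1+o(1)$. Thus $P_0=\|\hat\zeta\|^{-2}-1$ is bounded and at least $-o(1)$. In particular, $P=P_0+\eps\ge\eps/2$ for large $n$. Now
\[
\|Ac-\mu\|^2=\|\xi-(1+P_0)\hat\zeta\|^2=N-P_0+o(1),
\]
so that $N+\eps=\|Ac-\mu\|^2+P+o(1)$. Also,
\[
W+\eps=\frac{P_0}{1+P_0}+\eps+o(1)=\frac{P+\eps P_0}{1+P_0}+o(1)\le(1+\eps)^2\frac P{1+P}+o(1).
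\]
Insert both relations in \eqref{key2} and use $r\ge\eps$. This gives
\[
h(\|Ac-\mu\|^2,r,P)\le\tau\|u\|_0/k+5\eps+o(1).
\]
Since $\|c\|_0+\|u\|_0\le k$, we conclude that $(c,r)\in\cF$.\qed

\subsection{Proof of Proposition \ref{small}}

The set $\cF$ is compact, because $A$ is injective on $\R^T$ and $P>0$. By the minimax theorem, \eqref{radius} equals the maximum of $\E_\nu(\|c-\E_\nu c\|^2+r)$ over probability measures $\nu$ on $\cF$. The empirical measure of $L$ independent draws from $\nu$ retains, in expectation, at least the fraction $1-1/L\ge1-\eps$ of this quantity. It therefore suffices to show that the uniform measure on any $L$ points $(c_i,r_i)\in\cF$ has the same value as some $(\tau+7\eps)$-admissible configuration.

If all $c_i$ vanish, take $m=1$, $\Gamma=1$ and $t=a=b=0$. Otherwise, divide the union of their supports into at most $2^L$ cells, according to which supports contain a given index. In each cell, choose an orthonormal basis for the span of the restrictions of the $c_i$. Let all these vectors be the columns of $U$. There are $m\le L2^L$ of them, supported on at most $Lk$ indices. Put $\Gamma=U^TA^TAU$ and $a_i=U^Tc_i$, and let $AUb$ be the projection of $\mu$ onto the range of $AU$. Then $c_i=Ua_i$, the value is unchanged, and $d(a_i)\le\|Ac_i-\mu\|^2$.

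It remains to choose $t$. Let $f(J)=\Psi(\Gamma_{JJ})$. The increment of $f$ on adding $j$ to $J$ is
\[
\|AU_j\|^2-1-\log\dist^2\big(AU_j,\operatorname{span}\{AU_l:l\in J\}\big).
\]
This is nonnegative and nondecreasing in $J$, so $f$ is nondecreasing and supermodular. The same holds for the function $\bar f$ on sets of cells that evaluates $f$ at all columns of those cells. By Lemma~\ref{design}, the numbers $x_C=\tau|C|/k+2\delta_n$ satisfy $x(\mathcal C)\ge\bar f(\mathcal C)$ for every set $\mathcal C$ of cells. By Lemma~\ref{greedy}, $x$ dominates a convex combination of greedy vectors of $\bar f$.

Extend each ordering of the cells to an ordering of the columns by listing the columns cell by cell. Let $t$ be the same convex combination of the resulting greedy vectors of $f$. Then $t\ge0$, \eqref{A1} holds by Lemma~\ref{greedy}, and the entries of $t$ in cell $C$ sum to at most $x_C$. The vector $a_i$ involves only cells contained in $\supp c_i$, so
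\[
t(\supp a_i)\le\tau\|c_i\|_0/k+2^{L+1}\delta_n.
\]
For large $n$, \eqref{A2} therefore holds with $\tau+7\eps$ on the right.\qed

\subsection{Proof of Proposition \ref{tilts}}

We regard the cloud as a single block. Let $q_j$ be the fraction of block $j$ that belongs to $J$, and put $\Phi(\alpha,q)=\frac2n\log\E_\QQ\Lambda_J^{1+\alpha}$. The density $\Lambda_J$ depends on the columns only through their sums within blocks. We normalize these partial sums so that their null law is $\cN(0,I_n/n)$. Under both laws, given the normalized full sum $S_j$ of block $j$, the partial sum is $\cN(\sqrt{q_j}S_j,(1-q_j)I_n/n)$. We also use that the likelihood ratio of $\cN(x,v)$ to $\cN(0,1)$ has null moment of order $1+\alpha$ equal to
\begin{equation}\label{gauss}
v^{-\alpha/2}(1+\alpha-\alpha v)^{-1/2}\exp\frac{\alpha(1+\alpha)x^2}{2(1+\alpha-\alpha v)}\qquad(\alpha v<1+\alpha).
\end{equation}

\emph{Cloud.} Put $\kappa=1-P/(r(1+P))$ and $w=P^2/(1+P)$. Under the planted law, given $Y$, the vector $Au_\omega$ is normal with covariance $\frac P{1+P}I_n/n$. Its conditional mean $m(Y)$ has law $\cN(\theta,wI_n/n)$. So the partial sum, given $Y$, is $\cN(\sqrt{q/r}\,m(Y),(1-q\kappa)I_n/n)$. Apply \eqref{gauss} and integrate over $Y$. With $B=\alpha(1+\alpha)q/(r(1+\alpha q\kappa))$, we get for small $\alpha$
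\[
\Phi(\alpha,q)\le-\alpha\log(1-q\kappa)-\log(1+\alpha q\kappa)-\log(1-Bw)+\frac{Bd}{1-Bw}.
\]
The derivative of the right side at $\alpha=0$ is
\[
I(q)=-\log(1-q\kappa)-q\kappa+q(w+d)/r.
\]
It is convex, with $I(0)=0$ and $I(1)=h(d,r,P)$. Hence $I(q)\le q\,h(d,r,P)$.

\emph{Centers.} Put $Q=\operatorname{diag}(q)$. The rows of the matrix of partial sums have covariance $(I_m+Q^{1/2}(\Gamma-I_m)Q^{1/2})/n$. So \eqref{gauss} gives
\[
\Phi(\alpha,q)=-\alpha\log\det(I_m+Q(\Gamma-I_m))-\log\det(I_m-\alpha Q(\Gamma-I_m)).
\]
Its derivative at $\alpha=0$ is
\[
I(q)=\tr Q(\Gamma-I_m)-\log\det(I_m+Q(\Gamma-I_m)).
\]
The determinant is positive on $[0,1]^m$ and affine in each $q_j$, so $I$ is convex in each coordinate. At the indicator vector of a set $J'$ of blocks, $I$ equals $\Psi(\Gamma_{J'J'})\le t(J')$. Hence $I(q)\le\sum_jq_jt_j$ on the whole cube.

In both cases the expression for $\Phi$, or its bound, does not involve $n$. It is smooth on $[0,\alpha_0]\times[0,1]^m$ for some $\alpha_0>0$, and it vanishes when $\alpha=0$ or $q=0$. Taylor's formula gives $\Phi(\alpha,q)\le\alpha I(q)+C\alpha^2\sum_jq_j$. On the other hand,
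\[
\frac2n|J|\log M=\sum_jq_j\big(\tau s_j/k+o(1)\big).
\]
The strict inequalities in the hypothesis now give \eqref{renyi} for small fixed $\alpha$ and $\delta$.\qed

\section{Proof of Theorem \ref{eval}}\label{app:eval}

Let $g(r)=\min_{P>0}h(0,r,P)$. The minimizer satisfies $P(1+P)=r$, and at this $P$,
\[
g(r)=2\log(1+P)-\frac P{1+P},\qquad rg'(r)=\frac P{1+P}.
\]
Since $h(0,r,xr)=x-1+\log(r+1/x)$, we have $g(r)\le\tau$ if and only if $r\le\rho(\tau)$. Thus $\rho=g^{-1}$. The function $rg'(r)$ is increasing and equals $1/2$ at $r=2$. Hence $\phi(r)=re^{-2g(r)}$ increases on $(0,2]$ and decreases on $[2,\infty)$. Below, $\rho$ stands for $\rho(\tau)$.

\paragraph{Lower bounds.}
One atom with $m=1$, $\Gamma=1$ and $t=a=b=0$ gives $\cR(\tau)\ge\rho$.

For $\tau\ge1$, put $v=e^{2\tau+1}/16-1>0$ and $x=1/(1+v)$. Let $\Gamma$ have eigenvalue $x$ on $(1,-1)$ and eigenvalue $1$ on $(1,1)$, and let $t_1=t_2=\psi(x)/2$. Then \eqref{A1} holds, since $\psi((1+x)/2)\le\psi(x)/2$. Take equal masses at $a=(\sqrt{2v},0)$ and $a=(0,\sqrt{2v})$, with $b$ their midpoint, $r=2$ and $P=1$. The left side of \eqref{A2} is
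\[
\frac{\psi(x)+xv}2+\log4-\frac12=\frac12\log(1+v)+\log4-\frac12=\tau.
\]
The value is $v+2=1+e^{2\tau+1}/16$.

\paragraph{Inequalities for two atoms.}
Fix a $\tau$-admissible configuration, and put
\[
K=\frac{e^{\tau+1}P}{1+P},\qquad \ell(r)=\tau-h(0,r,P)=\log\frac Kr-\frac Pr\le\tau-g(r).
\]
With $t_a=t(\supp a)$ and $d=d(a)$, condition \eqref{A2} reads
\begin{equation}\label{budget}
t_a+d/r\le\ell(r).
\end{equation}
In particular $r\le\min(\rho,K)$. Draw two independent atoms, marking the second by primes. Let $\Delta=\|a-a'\|^2$ and $\Delta_\Gamma=(a-a')^T\Gamma(a-a')$. The value equals $\E r+\frac12\E\Delta$, and $\frac12\E\Delta_\Gamma\le\E d$.

If $\Delta>0$, then $\Delta_\Gamma/\Delta$ lies between the extreme eigenvalues of $\Gamma_{JJ}$, where $J=\supp(a-a')$. So \eqref{A1} and the convexity of $\psi$ give, for all $\gamma\ge0$,
\begin{equation}\label{pair}
\log(1+\gamma)-\gamma\Delta_\Gamma/\Delta\le\psi(\Delta_\Gamma/\Delta)\le t_a+t_{a'}.
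\end{equation}

\paragraph{The general upper bound.}
Since $\psi(x)\ge-1-\log x$, \eqref{pair} yields $\Delta\le e^{1+t_a+t_{a'}}\Delta_\Gamma$. Maximizing over $r$ in \eqref{budget} gives $e^{t_a}(d+P)\le K/e$. Put $S=\E e^{t_a}$, and expand $\Delta_\Gamma$ around $b$. The cross term has nonpositive expectation, so
\begin{equation}\label{general}
\frac12\E\Delta\le eS\,\E(e^{t_a}d)\le eS\Big(\frac Ke-PS\Big)\le\frac{K^2}{4eP}=\frac{e^{2\tau+1}P}{4(1+P)^2}\le\frac{e^{2\tau+1}}{16}.
\end{equation}
With $r\le\rho$, this proves the upper bound. The asymptotic formula follows from $\rho\le e^{\tau+1}$.

At $\tau=2\log5-4/5<2.42$ we have $\rho=20<e^{2\tau+1}/16$. This inequality persists for larger $\tau$, because $\rho e^{-2\tau}=\phi(\rho)$ decreases.

\paragraph{Continuity.}
For $\theta\in(0,1)$, replace $(a,b,r,P)$ by $(\sqrt\theta a,\sqrt\theta b,\theta r,\theta P)$. This multiplies the value by $\theta$ and lowers the left side of \eqref{A2} by $\log\frac{1+P}{1+\theta P}>0$. Since $\cR$ is nondecreasing, it is left continuous.

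Now let $\tau<\tau'\le\tau+1$. By $r\le K$ and \eqref{general}, a $\tau'$-admissible configuration has value at most $C_\tau P$. Those with value at least $\rho(\tau)$ thus have $P$ bounded below. For fixed $\theta$ and $\tau'$ close to $\tau$, the rescaling makes all of them $\tau$-admissible. So $\cR(\tau')\le\cR(\tau)/\theta$, which gives right continuity.

\paragraph{The range $\tau\le1$.}
We must show that the value is at most $\rho$. By the Cauchy--Schwarz inequality,
\[
\Delta_\Gamma\le(\sqrt d+\sqrt{d'})^2\le(r+r')(d/r+d'/r').
\]
Take $\gamma=\Delta/(r+r')$ in \eqref{pair} and use \eqref{budget}. Writing $\bar r=2rr'/(r+r')\le\rho$ and $x=P/\bar r$, we obtain
\begin{equation}\label{diam}
\Delta+r+r'\le(r+r')e^{\ell(r)+\ell(r')}=2\bar re^{2\ell(\bar r)}=\frac{2K^2}Pxe^{-2x}.
\end{equation}
This also holds when $\Delta=0$. The value is half the expectation of the left side. We distinguish three cases.

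\emph{Case 1: $\rho\le2$.} The right side of \eqref{diam} is at most $2e^{2\tau}\phi(\bar r)\le2e^{2\tau}\phi(\rho)=2\rho$.

\emph{Case 2: $\rho>2$ and $P\le3/4$.} The right side of \eqref{diam} is at most $K^2/(eP)\le\frac{12}{49}e^{2\tau+1}$. This is less than $2\rho$, because
\[
\rho e^{-2\tau}\ge\rho(1)e^{-2},\qquad \rho(1)\ge e^{3/2}-2>2.48>\tfrac6{49}e^3.
\]

\emph{Case 3: $P>3/4$.} We have $K^2/(eP)^2\le16e^2/49<1+4/e$ and $x^2e^{-2x}\le e^{-2}\min(1,ex/2)$. Hence $(K/P)^2x^2e^{-2x}\le1+2x$. Since $r+r'\ge2P/x$, \eqref{diam} gives $\Delta\le4P$. Now \eqref{pair} with $\gamma=e-1$ yields
\[
\Delta\le(e-1)\Delta_\Gamma+4P(t_a+t_{a'}).
\]
The value is therefore at most $\E(r+(e-1)d+4Pt_a)$. By \eqref{budget}, it suffices to show that both $(e-1)r\ell(r)$ and $4P\ell(r)$ are at most $\rho-r$.

For the first, $2\log(7/3)-4/7>1\ge\tau$ implies $\rho g'(\rho)\le4/7<1/(e-1)$. Thus
\[
r\ell(r)\le r\big(g(\rho)-g(r)\big)\le\tfrac47r\log(\rho/r)\le\tfrac47(\rho-r).
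\]
For the second, use $\ell(\rho)\le0$ and $\log(\rho/r)\le(\rho-r)/\sqrt{\rho r}$:
\[
\ell(r)\le\ell(r)-\ell(\rho)\le(\rho-r)\Big(\frac1{\sqrt{\rho r}}-\frac P{\rho r}\Big)\le\frac{\rho-r}{4P}.
\]
This completes the proof.\qed

\end{document}
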